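# Multi-step extrapolation in the primal–dual hybrid gradient method: large step sizes under strong convexity and a transition at γτ = 7

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a saddle-point problem with a $\gamma$-strongly convex primal function, Zhang, Kong, Liu and Shen tuned the extrapolation parameter of the primal–dual hybrid gradient method and reached the condition $\tau\sigma\|A\|^2\le 1+\gamma\tau$. We ask how much more can be gained when the extrapolated point is a fixed affine combination of the last $m+1$ primal iterates. Let $S_m$ be the best bound on $\tau\sigma\|A\|^2$ under which some such rule converges on every solvable problem of this class from arbitrary starting values. We prove that $1+(m+1)\gamma\tau\le S_m\le 4+2(m+1)\gamma\tau$, and that $S_m\sim m(1+\gamma\tau)$ as $m\to\infty$ if and only if $\gamma\tau\ge 7$. The lower bounds come from explicit rules, and neither function has to be smooth. A recursive rule, tuned to $\gamma$, $\|A\|$ and the step sizes, admits any pair $(\tau,\sigma)$. Without strong convexity, no fixed rule of finite memory admits a bound larger than $4$.

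*2020 Mathematics Subject Classification.* 90C25, 65K10, 93D10.

*Key words and phrases.* Primal–dual hybrid gradient method, saddle-point problem, parameter condition, extrapolation, Zames–Falb multiplier.

## 1. Introduction

This paper concerns the saddle-point problem
$$\min_x\max_y\; g(x)+y^TAx-f^*(y)\tag{1.1}$$
in Euclidean spaces, where $g$ and $f^*$ are proper closed convex functions, possibly including constraints, and $g$ is strongly convex with modulus $\gamma>0$. It is the primal–dual form of minimizing $g(x)+f(Ax)$, of which total-variation denoising is a typical instance.

The primal–dual hybrid gradient (PDHG) method [3, 17] reads
$$x^{k+1}=\operatorname{prox}_{\tau g}(x^k-\tau A^Ty^k),\qquad y^{k+1}=\operatorname{prox}_{\sigma f^*}(y^k+\sigma A\bar x^{k+1}),\tag{1.2}$$
with $\bar x^{k+1}=x^{k+1}+\alpha(x^{k+1}-x^k)$.

For $\alpha=1$, Chambolle and Pock [3] proved convergence when $\tau\sigma\|A\|^2<1$. Ma, Cai, Jiang and Han [9] raised this bound to $\frac43(1+\gamma\tau/2)$ and showed that it is tight. Without strong convexity, the exact bound for $\alpha>1/2$ is $4/(1+2\alpha)$ [1], and a sufficient bound for $0<\alpha\le1/2$ is given in [12]. Changing the proximal center instead of the extrapolation also gains a constant factor [4].

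Zhang, Kong, Liu and Shen [16] treated $\alpha$ as a design variable. They derived a step-size domain for each $\alpha$ and took the envelope of these domains. It is reached at $\alpha=1/(1+\gamma\tau)$ and is given by
$$\tau\sigma\|A\|^2\le 1+\gamma\tau.\tag{1.3}$$

All the bounds above are at most a constant multiple of (1.3). We ask whether this is a limit of extrapolation, or only of extrapolation from two points. We keep (1.2) and let
$$\bar x^{k+1}=\sum_{j\ge0}a_jx^{k+1-j},\qquad a_j\in\mathbb R,\quad\sum_j a_j=1.\tag{1.4}$$
The rule has *memory $m$* if $a_j=0$ for $j>m$. What is the envelope of the convergence domains of all rules of memory $m$?

Our main contribution is to determine the order of this envelope, which is $1+m\gamma\tau$ uniformly in all parameters. Moreover, it is asymptotically $m$ times the bound (1.3) exactly when $\gamma\tau\ge7$. For smaller $\gamma\tau$, rules that attempt this growth fail to converge on some problem. As far as we know, these questions have not been studied for (1.2).

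The closest earlier result is linear. For quadratic $g$, affine $f^*$ and $\tau=\infty$, the scheme is an explicit Adams-type method, and Repnikov, Faleichik and Moysa [11] constructed such methods with a real stability interval of length $2(m+1)$. That analysis does not cover nonlinear proximal maps.

We handle the two proximal maps by Zames–Falb multipliers [14, 15], which were brought into optimization in [8]. The duality between multipliers and destabilizing nonlinearities in high dimension is also a known idea; see [7]. The extremal function $(1+w)/(1-w)^2$ of Section 5 is a limiting form of the loop transfer function of the triple momentum method [13].

Section 2 fixes notation. Section 3 states the rules and the main theorems. Section 4 proves convergence, Section 5 proves the upper bounds, and Section 6 concludes. The appendix gives a scalar cycle.

## 2. Preliminaries

Throughout, (1.1) is assumed to have a saddle point $(x^*,y^*)$, and
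$$\mu=\gamma\tau,\qquad d=\frac1{1+\mu},\qquad D(w)=1-dw.$$
Thus $d$ is the parameter selected in [16]. A power series in $w$ acts on sequences by convolution, $w$ being the unit delay. For a function $h$ on the unit circle, write $\int h=\frac1{2\pi}\int_{-\pi}^{\pi}h(e^{i\omega})\,d\omega$.

**A normalized recursion.** Let $K(w)=\sum K_jw^j$ be a positive multiple of $\sum a_jw^j$. Put
$$\lambda^2=\frac{\sigma}{d\tau K(1)},\qquad B=d\tau\lambda A,\qquad \xi^k=x^k-x^*,\qquad \eta^k=\frac{y^k-y^*}{\lambda}.$$
Then (1.2) and (1.4) are equivalent to
$$\begin{aligned}\xi^k-d\xi^{k-1}+B^T\eta^{k-1}+p^k&=0,& p^k&\in\partial G_1(\xi^k),\\ \eta^k-\eta^{k-1}-B\textstyle\sum_jK_j\xi^{k-j}+q^k&=0,& q^k&\in\partial G_2(\eta^k),\end{aligned}\tag{2.1}$$
where
$$\begin{aligned}G_1(\xi)&=d\tau\big[g(x^*+\xi)-g(x^*)+\langle A^Ty^*,\xi\rangle-\tfrac\gamma2\|\xi\|^2\big],\\ G_2(\eta)&=\sigma\lambda^{-2}\big[f^*(y^*+\lambda\eta)-f^*(y^*)-\lambda\langle Ax^*,\eta\rangle\big].\end{aligned}$$
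These functions are closed and convex, with $G_i\ge G_i(0)=0$. Conversely, any such pair and any matrix $B$ arise from a problem (1.1) with saddle point $(0,0)$. Note that
$$\tau\sigma\|A\|^2=(1+\mu)K(1)\|B\|^2.\tag{2.2}$$

**The conjugate Poisson kernel.** For $-1<t<1$ and $w=e^{i\omega}$, let
$$Q_t=\frac{2t\sin\omega}{|1-tw|^2}=2\sum_{j\ge1}t^j\sin j\omega .$$
If $\Psi$ belongs to the Hardy space $H^2$ and has real Taylor coefficients, then
$$\Psi(t)-\Psi(0)=\int Q_t\operatorname{Im}\Psi.\tag{2.3}$$
The formula also holds for $1/(1-w)$, because $\int\cot(\omega/2)\sin j\omega=1$. Hence it holds for real rational functions whose only singularity in the closed disc is a simple pole at $1$. Applied to $\log\frac{1+w}{1-w}$, it gives
$$\frac\pi2\int|Q_t|=\log\frac{1+t}{1-t}\qquad(0<t<1).\tag{2.4}$$

**Wiener–Hopf factorization** [6, Section XVIII.3]. If $\varphi(w)=\sum_{j\in\mathbb Z}\varphi_jw^j$ has $\varphi_j\ge0$ and $\varphi(1)<1$, then on the circle
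$$1-\varphi(w)=c\,(1-\psi(w))(1-\chi(\bar w)).\tag{2.5}$$
Here $0<c\le1$, and $\psi,\chi$ are power series with nonnegative coefficients, no constant term, and $\psi(1),\chi(1)<1$.

## 3. New parameter conditions

Let $m\ge1$. The first two rules have memory $m$, with weights $a_j=\tilde a_j/\sum_i\tilde a_i$ given by the table.

| | $\nu$ | $\tilde a_0$ | $\tilde a_1$ | $\tilde a_j$ for $2\le j\le m$ |
|---|---|---|---|---|
| **Rule I** | $m+\frac54+\frac1\mu$ | $3\nu$ | $(2-3d)\nu-3$ | $2(1-d)(1-\frac1{4m})(m+1-j)$ |
| **Rule II** | $m+\frac54$ | $(3+d)\nu$ | $(2-d)\nu-3-d$ | $2(1-\frac1{4m})(m+1-j)$ |

**Rule III** is recursive. For a parameter $\beta\in(d,1)$, it is
$$\hat x^{k}=x^k+\frac{x^k-x^{k-1}}{\mu},\qquad \bar x^{k+1}=\beta\bar x^k+\frac{1-\beta}2\,(3\hat x^{k+1}-\hat x^k).$$
This is (1.4) with $\sum a_jw^j$ proportional to $(3-w)D(w)/(1-\beta w)$.

The starting values are a point $y^0$ and a bounded history $(x^k)_{k\le0}$, for instance a constant one.

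**Theorem 3.1.** *Let $g$ be $\gamma$-strongly convex and let (1.1) have a saddle point. In each of the following cases, $(x^k,y^k)$ converges to a saddle point from all starting values, and $\sum_{k\ge1}\|x^k-x^*\|^2<\infty$.*

1. *Rule I is used and $\tau\sigma\|A\|^2\le1+(m+1)\gamma\tau$.*
2. *Rule II is used, $\gamma\tau\ge7$, and $\tau\sigma\|A\|^2\le(m+1)(1+\gamma\tau)$.*
3. *Rule III is used and $\sigma\|A\|^2<\gamma\,\dfrac{1+\beta}{1-\beta}$.*

Fix $\gamma$ and $\tau$. Call a rule *admissible at level $s>0$* if the iterates converge for every such problem, in every dimension and from all starting values, whenever $\tau\sigma\|A\|^2\le s$. Let $S_m$ be the supremum of the levels at which some rule of memory $m$ is admissible. The weights may have any signs.

**Theorem 3.2.** *For all $\gamma,\tau>0$ and $m\ge1$,*
$$1+(m+1)\gamma\tau\le S_m\le\min\Big\{4+2(m+1)\gamma\tau,\ \big(1+\sqrt{m+2}\big)^2(1+\gamma\tau)\Big\}.\tag{3.1}$$
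*Moreover,*
$$\lim_{m\to\infty}\frac{S_m}{m(1+\gamma\tau)}=1\ \text{ if }\gamma\tau\ge7,\qquad \limsup_{m\to\infty}\frac{S_m}{m(1+\gamma\tau)}<1\ \text{ if }\gamma\tau<7.$$

**Remarks.**

- Each iteration still uses two proximal steps and one product with each of $A$ and $A^T$.
- Every pair $(\tau,\sigma)$ satisfies condition 3 when $\beta$ is close enough to $1$.
- Strong convexity is essential. A rule of finite memory that is admissible for all convex $g$ is admissible for every $\gamma>0$. Letting $\gamma\to0$ in (3.1) shows that its level is at most $4$.
- The number $7$ comes from the quadratic $3+d-(1+2d)w+dw^2$, whose discriminant is $1-8d$.

## 4. Theoretical analysis

We first obtain a convergence criterion on the unit circle, and then verify it for the three rules.

Call $\kappa(w)=\sum_{j\ge0}\kappa_jw^j$ a *convex kernel* if it is rational without poles in the closed disc, all $\kappa_j$ are positive, and for some $\varepsilon>0$,
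$$\kappa_{j-1}-2\kappa_j+\kappa_{j+1}\ge\varepsilon\kappa_j\qquad(j\ge1).$$
The coefficients then decrease strictly to zero. From $(1-w)\kappa=\sum_{j\ge1}(\kappa_{j-1}-\kappa_j)(1-w^j)$ and $\kappa(1)>0$, we see that $\kappa$ has no zero in the closed disc.

The next lemma is an instance of the classical inequality for doubly hyperdominant matrices [14].

**Lemma 4.1.** *Let $\kappa$ be a convex kernel, and let $J=1-\theta w$ with $0<\theta<1$ and $(1-\theta)^2\le\theta\varepsilon$. Let $G\ge G(0)=0$ be convex, let $p^k\in\partial G(\xi^k)$ for $k\ge1$, and set $p^k=\xi^k=0$ for $k\le0$. Then, for every $T$,*
$$\sum_{k=1}^T\langle(Jp)^k,(J\kappa\xi)^k\rangle\ge0 .$$

*Proof.* Let $e_j$ be the coefficients of $J\kappa$, with $e_j=0$ for $j<0$. Then $e_0>0$, and for $j\ge1$,
$$e_j-\theta e_{j+1}=(1+\theta^2)\kappa_j-\theta(\kappa_{j-1}+\kappa_{j+1})\le0.$$
Iterating gives $e_j\le0$ for $j\ge1$. So the sums $s_k=e_0+\dots+e_{k-1}$ decrease to $(1-\theta)\kappa(1)>0$.

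The expression in the lemma equals $\sum_{k,l=1}^TH_{kl}\langle p^k,\xi^l\rangle$, where $H_{kl}=e_{k-l}-\theta e_{k+1-l}$ for $k<T$ and $H_{Tl}=e_{T-l}$. The off-diagonal entries of $H$ are nonpositive. Its row sums are $s_k-\theta s_{k+1}\ge0$ for $k<T$, and $s_T>0$. Its $l$-th column sum is at least $(1-\theta)s_{T-l+1}>0$.

The inequalities $\langle p^k,\xi^k-\xi^l\rangle\ge G(\xi^k)-G(\xi^l)$ and $\langle p^k,\xi^k\rangle\ge G(\xi^k)$ now bound the expression below by $\sum_l(\sum_kH_{kl})G(\xi^l)\ge0$. ∎

For $0\le b<1$ define
$$C_b(w)=3+b-(1+2b)w+bw^2,\qquad h_b=(1-\cos\omega)(1-b-2b\cos\omega).$$
Then
$$\frac{wC_b}{1-w}=\frac{1+w}{1-w}-(1-w)(1-bw).\tag{4.1}$$
On the circle, the real part of (4.1) is $-h_b$. Consequently,
$$wC_b-\overline{C_b}=-2h_b(1-w),\qquad \operatorname{Re}[(1-w)C_b]=h_b|1-w|^2.\tag{4.2}$$

Suppose that $b\le1/8$. Then $C_b=(3+b)(1-r_1w)(1-r_2w)$ with real $r_1,r_2\ge0$ and $0<r_1+r_2\le2/5$. The coefficients $c_j$ of $1/C_b$ therefore satisfy
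$$0<c_{j+1}\le\tfrac25c_j.\tag{4.3}$$
In particular, $1/C_b$ is a convex kernel.

**Lemma 4.2.** *Let $0\le b\le1/8$, and let $\kappa$ be a convex kernel with $\operatorname{Re}(D/\kappa)\ge h_b$ on the circle. Put $K=C_b\kappa$ and $a_j=K_j/K(1)$. If $\tau\sigma\|A\|^2<(1+\mu)K(1)$, the conclusions of Theorem 3.1 hold.*

*Proof.* Write $C=C_b$ and $h=h_b$. By (2.2), $\|B\|<1$. In (2.1), move all terms with index $\le0$ to the right and extend the sequences by zero. This gives
$$D\xi+wB^T\eta+p=r,\qquad(1-w)\eta-C\kappa B\xi+q=r'.$$
The $K_j$ decay geometrically. So for some $\varrho<1$, in terms of the starting values,
$$\Delta:=\sum_k(\|r^k\|+\|r'^k\|)\le \mathrm{const}\cdot\Big(\|\eta^0\|+\sum_{i\ge0}\varrho^i\|\xi^{-i}\|\Big).\tag{4.4}$$

Choose $\theta$ so that Lemma 4.1 applies to both $\kappa$ and $1/C$. With $v=J\kappa\xi$ and $z=JC^{-1}\eta$, we have
$$(D/\kappa)v+wCB^Tz+Jp=Jr,\qquad (1-w)Cz-CBv+Jq=Jr'.$$
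Pair the first equation with $v$ and the second with $z$, and sum over $1\le k\le T$. The terms containing $p$ and $q$ are nonnegative by Lemma 4.1.

By causality, the other terms on the left are unchanged if $v,z$ are cut off after time $T$. Let $V,Z$ be the generating polynomials of the truncated sequences. By Parseval's identity and (4.2), these terms add up to
$$\int\Big[\operatorname{Re}(D/\kappa)\|V\|^2-2h\operatorname{Re}\langle BV,(1-w)Z\rangle+h\|(1-w)Z\|^2\Big].$$
The integrand is at least
$$(1-\|B\|)\big[\operatorname{Re}(D/\kappa)\|V\|^2+h\|(1-w)Z\|^2\big].$$
Here $h\ge\frac5{16}|1-w|^2$, and $\operatorname{Re}(D/\kappa)$ is positive on the whole circle, including $w=1$. The coefficient of $w^{T+2}$ in $(1-w)^2Z$ is $z^T$. Hence, for some $\delta>0$ independent of $T$,
$$\delta\Big(\|z^T\|^2+\sum_{k\le T}\|v^k\|^2+\sum_{k\le T}\|((1-w)^2z)^k\|^2\Big)\le2\Delta\max_{k\le T}\|(v^k,z^k)\|.$$

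It follows that $\sup_k\|(v^k,z^k)\|\le2\Delta/\delta$, and then that $v$ and $(1-w)^2z$ are square summable. The series $1/(J\kappa)$ and $C/J$ have summable coefficients, so
$$\xi\in\ell^2,\qquad(1-w)^2\eta\in\ell^2,\qquad\sup_{k\ge1}\|\eta^k\|\le\mathrm{const}\cdot\Delta.\tag{4.5}$$

For each fixed $n$, (4.5) gives $\eta^{k+n}-\eta^k-n(\eta^{k+1}-\eta^k)\to0$. Since $\eta$ is bounded and $n$ is arbitrary, $\eta^{k+1}-\eta^k\to0$. Let $y^{k_i}\to y^\infty$. Passing to the limit in (1.2) shows that $(x^*,y^\infty)$ is a saddle point.

The constants above do not depend on the saddle point or on the starting values. Apply (4.4) and (4.5) to $(x^*,y^\infty)$, with $k_i$ as the starting time. The corresponding $\Delta$ tends to zero, so $y^k\to y^\infty$. ∎

The kernels for Rules I and II are built from the Fejér weights $T_n=\sum_{j=0}^{n-1}(n-j)w^j$.

**Lemma 4.3.** *Let $0\le b\le1/8$, and let $(\pi_n)_{n\ge1}$ be a geometrically decaying probability distribution with mean $\nu$. Put $T=\sum\pi_nT_n$. Let $L=\nu+1$ if $b=0$, and $L=\nu+\frac{18}{17}$ otherwise. Then, on the circle,*
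$$L\operatorname{Re}[(1-bw)\overline T]\ge h_b|T|^2.$$

*Proof.* Put $V=\sum_{j<n}w^j$ and $\ell=1-b-2b\cos\omega\ge1-3b$. We have
$$(1-w)T_n=n-wV,\qquad2\operatorname{Re}T_n=n+|V|^2,\qquad \bar wT_n=n\bar w+T_n-V.$$
Therefore, for $0<c<1$,
$$2\operatorname{Re}[(1-bw)\overline{T_n}]-\frac{2c}nh_b|T_n|^2=n\ell(1-c)+2\operatorname{Re}[(b+c\ell w)V]+\Big(1-b-\frac{c\ell}n\Big)|V|^2.$$
As a Hermitian form in $(1,V)$, the right side has a positive first entry and determinant $\ell(1-b)[n-c(n+1)]-b^2$. It is thus nonnegative for
$$c=\frac{n-e}{n+1},\qquad e=\frac{b^2}{(1-b)(1-3b)}\le\frac1{35}.$$
This proves the inequality for $T_n$ with the constant $L_n=n/c\le n+1+\frac{2e}{1-e}$. Hence $\sum\pi_nL_n\le L$. The Cauchy–Schwarz inequality gives $|T|^2\le L\sum\pi_n|T_n|^2/L_n$, and the claim follows. ∎

**Proof of Theorem 3.1.** *Rules I and II.* Take $(b,W)=(0,D)$ for Rule I and $(b,W)=(d,1)$ for Rule II. In both cases $b\le1/8$, $D=(1-bw)W$, and $\Gamma=C_bW$ is a quadratic whose reciprocal has positive coefficients. Define a probability distribution by
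$$\sum_n\pi_nw^n=\Big[\Big(1-\frac1{4m}\Big)w^{m+1}+\frac w{4m}\Big]\frac{\Gamma(1)}{\Gamma(w)}.$$
Since $C_b(1)=2$ and $C_b'(1)=-1$, its mean is the number $\nu$ in the table. With $T$ and $L$ as in Lemma 4.3, let $\kappa=WT/L$ and $K=C_b\kappa$.

From $(1-w)^2T_n=n-(n+1)w+w^{n+1}$ we get
$$L(1-w)^2K=\Gamma(w)\big(\nu-(\nu+1)w\big)+\Gamma(1)\Big[\Big(1-\frac1{4m}\Big)w^{m+2}+\frac{w^2}{4m}\Big].\tag{4.6}$$
As $K$ is analytic at $1$, it is a polynomial of degree at most $m$. Comparing coefficients gives $LK_j=\tilde a_j$.

Divide (4.6) by $C_b$, and set $c_j=0$ for $j<0$. The second differences $\delta_j=\kappa_{j-1}-2\kappa_j+\kappa_{j+1}$, $j\ge1$, satisfy
$$L\delta_j=(d-b)(\nu+1)\mathbf 1_{j=1}+\Gamma(1)\Big[\Big(1-\frac1{4m}\Big)c_{j-m-1}+\frac{c_{j-1}}{4m}\Big]>0.$$
By (4.3), $\delta_{j+1}\le\frac25\delta_j$ for $j\ge m+1$. Thus $\kappa_j=\sum_{i>j}(i-j)\delta_i$ is positive and $\kappa_j/\delta_j$ is bounded. So $\kappa$ is a convex kernel, and Lemma 4.3 gives $\operatorname{Re}(D/\kappa)\ge h_b$.

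By Jensen's inequality,
$$K(1)=\frac{W(1)}L\sum\pi_nn(n+1)\ge\frac{W(1)\nu(\nu+1)}L.$$
For Rule I this yields $(1+\mu)K(1)\ge\mu\nu>1+(m+1)\mu$. For Rule II it yields $K(1)\ge\nu-\frac1{17}>m+1$. Lemma 4.2 applies in both cases.

*Rule III.* Take $b=0$ and $\kappa=\frac{1+\beta}2\,D/(1-\beta w)$. Its coefficients are proportional to $1,\ \beta-d,\ (\beta-d)\beta,\dots$, so it is a convex kernel. Furthermore,
$$\operatorname{Re}(D/\kappa)-h_0=\frac{1-\beta}{1+\beta}(1+\cos\omega)\ge0,\qquad(1+\mu)C_0(1)\kappa(1)=\mu\frac{1+\beta}{1-\beta}.$$
Lemma 4.2 applies again. ∎

## 5. Sharpness of the parameter conditions

Consider any rule of memory $m$ that is admissible at level $s$. Put
$$\rho=\frac s{1+\mu},\qquad K=\rho\sum_ja_jw^j,\qquad F=D+\frac{wK}{1-w}.$$
By (2.2), every solution of (2.1) with $\|B\|\le1$ converges. We test this first on quadratic problems and then on constrained ones.

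**Lemma 5.1.** *Neither $F$ nor $F/D$ takes a value in $(-\infty,0]$ for $|w|\le1$, $w\ne1$.*

*Proof.* Take scalars $0<B\le1$ and $r\ge0$, with $G_1(\xi)=r\xi^2/2$ and $G_2=0$. The characteristic polynomial of (2.1) is $(1-w)(D+r)+B^2wK$. It does not vanish at $0$ or $1$. Any other zero in the closed disc gives a complex solution with $\xi^k=w^{-k}$, whose real or imaginary part does not converge. So there is no such zero. The cases $B=1$ and $r=0$ give the two assertions. ∎

The next lemma is an extremal problem of Fejér type. Related linear problems are solved in [5, 11], and the reduction to nonnegative trigonometric polynomials is in the spirit of [5].

**Lemma 5.2.** *Let $P$ be a real polynomial of degree at most $m+1$, with $P(0)=1$ and $P(1)=\rho>0$. Let $0\le b<1$, and suppose that $\Phi=P/((1-w)(1-bw))$ omits $(-\infty,0]$ for $|w|\le1$, $w\neq1$. Then*
$$\rho\le2[1+b+m(1-b)].\tag{5.1}$$
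*If $b=0$, then also*
$$\Phi(t)\ge\frac{2\rho t}{(1-t)[1+t+(m+1)(1-t)]}\qquad(0<t<1).\tag{5.2}$$

*Proof.* First, a nonnegative trigonometric polynomial $Y$ of degree at most $n$ satisfies
$$Y|_{w=1}\le(1-b)[1+b+n(1-b)]\int\frac Y{|1-bw|^2}.\tag{5.3}$$
Indeed, by the Fejér–Riesz theorem $Y=|U|^2$ with $\deg U\le n$. The coefficients $u_j$ of $U/(1-bw)$ obey $u_j=u_nb^{j-n}$ for $j\ge n$. So the integral equals $\sum_{j<n}|u_j|^2+|u_n|^2/(1-b^2)$, while $U(1)=(1-b)\sum_{j<n}u_j+u_n$. Now (5.3) is the Cauchy–Schwarz inequality.

On the circle,
$$\operatorname{Im}\Phi=\frac{\cot(\omega/2)\,R(\cos\omega)}{2|1-bw|^2},$$
where $R$ is a real polynomial of degree at most $m$ with $R(1)=\rho(1-b)$. Let $[l_i,r_i]$ be the components of the closure of $\{z\in[-1,1]:R(z)<0\}$. Then $-1<r_i<1$ and $R(r_i)=0$. Define
$$\Pi(z)=\prod_i\frac{z-l_i}{z-r_i}=1+\sum_i\frac{\alpha_i}{z-r_i}.$$
The intervals are disjoint, so $\alpha_i>0$. The polynomial $\tilde R=R\Pi$ has degree at most $m$ and is nonnegative on $[-1,1]$. Also, $\Pi$ is positive on $(-\infty,-1)$, and is nonincreasing and at least $1$ on $[1,\infty)$.

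Put $z=(w+1/w)/2$. At the two points of the circle with $z=r_i$, the function $\Phi$ takes the same real value $\Phi_i$, and $\Phi_i>0$ by hypothesis. Thus
$$\Psi=\Phi\,\Pi(z)-\sum_i\frac{\alpha_i\Phi_i}{z-r_i}$$
has no singularity in the closed disc except a simple pole at $1$, and $\Psi(0)=1$. For $0<|t|<1$ and $z=(t+1/t)/2$, formula (2.3) gives
$$\Phi(t)\Pi(z)=1+\sum_i\frac{\alpha_i\Phi_i}{z-r_i}+t\int\frac{(1+\cos\omega)\tilde R(\cos\omega)}{|1-bw|^2|1-tw|^2}.$$

For $t<0$, the left side is positive and the sum is nonpositive. Letting $t\to-1$ and using Fatou's lemma gives $\int\tilde R/|1-bw|^2\le2$. Together with (5.3), this proves (5.1).

For $t>0$ and $b=0$, discard the first two terms on the right. Apply (5.3) to $Y=(1+\cos\omega)\tilde R$, with $t$ in place of $b$ and $n=m+1$. Since $Y|_{w=1}=2\rho\Pi(1)\ge2\rho\Pi(z)$, we obtain (5.2). ∎

Call $M=c(1-\varphi)$ a *multiplier* if $c\ge0$ and $\varphi=\sum_{j\ne0}\varphi_jw^j$, with $\varphi_j\ge0$ and $\varphi(1)\le1$. It is *normalized* if $c=1$. A normalized multiplier has nonnegative real part and finitely many zeros on the circle.

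**Lemma 5.3.** *There are multipliers $M_1,M_2$, with $M_1$ normalized, such that for $|w|=1$, $w\ne1$,*
$$\operatorname{Re}(M_1F)\ge0,\qquad|M_1-M_2\overline K|^2\le8|M_2|\operatorname{Re}(M_1F).\tag{5.4}$$

*Proof.* For finitely supported sequences $\xi,\eta:\mathbb Z\to\mathbb R^n$, with $n$ arbitrary, put
$$p=-D\xi-w\eta,\qquad q=K\xi-(1-w)\eta.$$
For $j\ne0$ define
$$I_j=\sum_k\langle p^k,\xi^k-\xi^{k-j}\rangle,\qquad I_\infty=\sum_k\langle p^k,\xi^k\rangle,$$
and define $I'_j,I'_\infty$ in the same way from $q,\eta$. Both $I$ and $I'$ are continuous functions on the compact space $(\mathbb Z\setminus\{0\})\cup\{\infty\}$. The pairs $(I,I')$ form a convex cone, because sequences can be scaled and stacked.

Suppose that some pair is strictly positive. Periodize the four sequences with a period $N$ much larger than the diameter of their joint support, and stack all $N$ shifts of each. This gives $N$-periodic sequences $\boldsymbol\xi,\boldsymbol\eta,\mathbf p,\mathbf q$ in $\mathbb R^{nN}$ that satisfy the linear equations in (2.1), with $B$ the identity.

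We have $\langle\mathbf p^k,\boldsymbol\xi^k\rangle=I_\infty>0$. For $l\not\equiv k \pmod N$, the product $\langle\mathbf p^k,\boldsymbol\xi^k-\boldsymbol\xi^l\rangle$ equals one of the positive numbers $I_j$. So $\mathbf p^k$ is normal at $\boldsymbol\xi^k$ to the polytope $\operatorname{conv}\{0,\boldsymbol\xi^1,\dots,\boldsymbol\xi^N\}$. The same holds for $\mathbf q,\boldsymbol\eta$. Taking for $G_1,G_2$ the indicator functions of the two polytopes, we obtain a nonconstant periodic solution of (2.1). This contradicts admissibility.

The cone therefore misses the open cone of strictly positive pairs. By the Hahn–Banach theorem, there are nonnegative summable weights $v_j,v_j'$, not all zero and including $j=\infty$, such that $\sum v_jI_j+\sum v'_jI'_j\le0$ on the cone. Let $M_1=v_\infty+\sum_{j\neq 0} v_j(1-\bar w^j)$, and define $M_2$ likewise from $v'$. Parseval's identity shows that
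$$\operatorname{Re}\big[M_1\bar\xi(D\xi+w\eta)+M_2\bar\eta((1-w)\eta-K\xi)\big]\tag{5.5}$$
has nonnegative integral for all real Laurent polynomials $\xi,\eta$. By uniform approximation, these can be concentrated near any pair of conjugate points. So (5.5) is a nonnegative Hermitian form in $(\xi,\eta)\in\mathbb C^2$ at every point of the circle.

If $M_1\equiv0$, this forces $M_2K\equiv0$ and hence $M_2\equiv0$, which is excluded. So we may normalize $M_1$. The substitution $\eta=K\xi/(1-w)+\zeta$ turns (5.5) into
$$\operatorname{Re}(M_1F)|\xi|^2+\operatorname{Re}\big[w(M_1-M_2\overline K)\bar\xi\zeta\big]+\operatorname{Re}[(1-w)M_2]\,|\zeta|^2 .$$
Its nonnegativity gives (5.4). ∎

**Lemma 5.4.** *For a normalized multiplier $M=1-\varphi$ and $0<t<1$,*
$$\int Q_t\arg M\ge\log(1-t)+\log\Big(1+\frac t2(1-\varphi_1)\Big).$$

*Proof.* By dominated convergence, applied to $r\varphi$ with $r\uparrow1$, we may assume $\varphi(1)<1$. By (2.5) and (2.3), the left side is $\log\frac{1-\psi(t)}{1-\chi(t)}$. Now
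$$1-\psi(t)\ge(1-t)\big(1+(1-\psi_1)t\big),\qquad\frac1{1-\chi(t)}\ge1+\chi_1t.$$
Adding the coefficients of $w^0$ and $w^1$ in (2.5) gives
$$1-\varphi_1=c\Big[1-\psi_1+\psi_1\chi_1+\sum_{i\ge2}\psi_i(\chi_i+\chi_{i-1})\Big]\le2(1-\psi_1)+\chi_1.$$
These three inequalities prove the claim. ∎

**Proof of Theorem 3.2.** *Step 1: the bounds (3.1).* The lower bound is case 1 of Theorem 3.1. By Lemma 5.1, Lemma 5.2 applies to $P=(1-w)F$ with $b=d$ and with $b=0$. For $b=d$, (5.1) reads $s\le4+2(m+1)\mu$.

Take $M_1=1-\varphi$ from Lemma 5.3. We have $|\arg F|<\pi$, $|\arg M_1|\le\pi/2$ and $\operatorname{Re}(M_1F)\ge0$. Hence $|\arg F+\arg M_1|\le\pi/2$ almost everywhere. Thus
$$\Theta=\frac\pi2-\operatorname{sign}(\omega)\,(\arg F+\arg M_1)$$
takes values in $[0,\pi]$. Apply (2.3) to $\log F\in H^2$, and use (2.4) and Lemma 5.4. This gives
$$\int\Theta|Q_t|+\log\Big(1+\frac t2(1-\varphi_1)\Big)\le\log\frac{1+t}{(1-t)^2F(t)}.$$

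With $u=2t/(1-t)$, inequality (5.2) bounds the last fraction by $(1+1/u)(m+2+u)/\rho$. Choose $u=\sqrt{m+2}$. Then $t>1/3$ and $|Q_t|\ge|\sin\omega|/6$, so
$$\frac16\int\Theta|\sin\omega|+\log\Big(1+\frac{1-\varphi_1}6\Big)\le\log\frac{(1+\sqrt{m+2})^2}{\rho}.\tag{5.6}$$
The left side is nonnegative, which completes the proof of (3.1). Together with case 2 of Theorem 3.1, this gives the limit for $\mu\ge7$.

*Step 2: nearly optimal rules have a common limit.* Suppose that $\limsup S_m/(m(1+\mu))\ge1$. We must show that $\mu\ge7$. There is a sequence of admissible rules with $m\to\infty$ and $\rho/m\to1$. All limits below are taken along it or a subsequence.

By (5.6), $\varphi_1\to1$, so $M_1\to1-w$ uniformly. Also, $\Theta\to0$ in measure. By bounded convergence,
$$\arg F\to\frac\pi2\operatorname{sign}(\omega)-\arg(1-w)=\arg\frac{1+w}{(1-w)^2}\quad\text{in }L^2.$$
An $H^2$ function $\Psi$ with $\Psi(0)=0$ satisfies $\int|\Psi|^2=2\int(\operatorname{Im}\Psi)^2$. So the logarithms converge in $L^2$ as well. Passing to a subsequence and using (4.1), we have almost everywhere on the circle
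$$F\to\frac{1+w}{(1-w)^2},\qquad K\to\frac{C_d}{1-w},\qquad\operatorname{Re}(M_1F)\to0.$$

*Step 3: the dual multiplier.* On the closed disc, $|C_d|\ge2-2d>0$. The second inequality in (5.4) therefore shows that, at almost every point, $M_2$ stays bounded and
$$M_2\to|1-w|^2/\,\overline{C_d}.$$

Write $M_2=c(1-\tilde\varphi)$. The function $\operatorname{Re}(1-\tilde\varphi)$ has mean $1$ and is at most $2$. So $|M_2|\ge c/2$ on at least a third of the circle. Since $M_2$ converges in measure to a bounded function, the constants $c$ are bounded. By dominated convergence, the Fourier coefficients of $M_2$ converge. Hence all nonconstant Fourier coefficients of $|1-w|^2/C_d$ are nonpositive.

Since $|1-w|^2=-\bar w(1-w)^2$, the Taylor coefficients of $(1-w)^2/C_d$ are nonnegative from index $2$ on. By Pringsheim's theorem [10], a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. If $d>1/8$, however, the only singularities of $(1-w)^2/C_d$ are two nonreal poles. Therefore $d\le1/8$, that is, $\mu\ge7$. ∎

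## 6. Conclusions

Under primal strong convexity, the step-size domain of PDHG can be enlarged without limit by changing the extrapolation alone. With memory $m$, the best bound has order $1+m\gamma\tau$, and it is asymptotic to $m(1+\gamma\tau)$ exactly when $\gamma\tau\ge7$.

For $\gamma\tau<7$ we have not determined the leading constant, which (3.1) locates within a factor of two. The upper bounds concern fixed weights and arbitrary starting histories. Our results describe convergence domains, and we make no claim of better complexity than accelerated methods with variable steps.

## Appendix

A scalar example shows that, for Rule II, the factor $m+1$ in Theorem 3.1 cannot be replaced by $N=m+2$. Consider
$$\min_{x\ge0}\max_{y\in\mathbb R}\ \frac\gamma2x^2+y(x-1),\qquad\tau\sigma=N(1+\mu).$$
With $Y^k=d\tau y^k$, the method reads
$$x^{k+1}=\max\{dx^k-Y^k,0\},\qquad Y^{k+1}=Y^k+N(\bar x^{k+1}-1).$$
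Let $x^k=N$ when $N$ divides $k$, and $x^k=0$ otherwise. Put $A_j=a_0+\dots+a_j$ and $Y^j=N(NA_j-j-2)$ for $0\le j<N$, and extend $Y$ periodically. Then $Y^{N-1}=-N$ and the second equation holds. The first holds provided
$$NA_0\ge2+d,\qquad N(1-A_j)\le m-j\quad(1\le j\le m).$$
For Rule II, $\sum\tilde a_j=N(m+\frac74)-d$. The first inequality follows from $(3+d)(m+\frac54)\ge(2+d)(m+\frac74)$. The second follows from $\sum_{i>j}\tilde a_i\le m(m-j)$ and $\sum\tilde a_j\ge Nm$. So the method has a cycle of period $m+2$.
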